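# An exponential regret lower bound for Thompson sampling-based control of unknown linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gagrani et al. [1] bound the Bayesian regret of Thompson sampling for linear quadratic control, assuming that the optimal controller of each model stabilizes every other model. They ask whether this assumption can be relaxed. We prove a converse in high dimension. We consider well-conditioned Gaussian priors, truncated to models with bounded norms and Riccati solutions, and an input dimension proportional to the state dimension $n$. Suppose that the prior is centered and that, with constant probability, the controller of one draw destabilizes an independent draw by a fixed margin. Then, for large $n$, the regret of Thompson sampling is at least $e^{cn}$ at every horizon $T\ge n$, whatever rule is used to choose the episodes. This happens for some priors under which every model is an open-loop contraction and another policy has regret $O(n^{3/2}\sqrt T)$. For priors with nonzero mean, we obtain the same lower bound for sufficiently long episodes under an explicit trace condition.

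## I. Introduction

Regret of order $\sqrt T$ for unknown linear systems with quadratic cost has been established for optimistic algorithms [3], certainty equivalence [4], [5], and Thompson sampling [1], [2], [6]. For large systems, the dependence on the dimension matters as much as the dependence on the horizon. A learner needs about $n$ steps to identify a system with $n$ states, and an unstable loop can grow exponentially in that time.

The Bayesian analyses in [1], [2] rule this out by assumption. They require the optimal controller of every model in the support of the prior to stabilize every other model. We call this *mutual stability*. Under it, [1] states a bound of $\tilde O((n+m)\sqrt{nT})$ for Thompson sampling with dynamic episodes (TSDE), where $m$ is the input dimension. That paper closes by suggesting that the assumption may not be necessary.

Later variants avoid mutual stability by injecting excitation [7], [8]. The general bound of [7] contains a factor $(n+m)^{n+m}$. Some exponential cost is unavoidable on certain classes of systems [9]–[11]. However, those lower bounds hold for all policies, so they do not show whether Thompson sampling has a weakness of its own. With a correct prior, Thompson sampling has polynomial regret in linear Gaussian bandits [12] and in tabular and linear mixture models [13], although it can fail in high-dimensional convex bandits [14].

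In this paper, we show that Thompson sampling does have such a weakness in linear quadratic control. We work with the Gaussian priors of [1], under the dimension-free regularity conditions of Assumption 1 below, and with $n$ large.

1. For centered priors, the regret is exponential in $n$ whenever mutual stability fails by a fixed margin for a constant fraction of pairs of models (Corollary 1). Changing the episodes, adding exogenous excitation, or choosing the best of many posterior samples does not help.
2. For priors with any mean, an explicit trace condition gives the same conclusion when episodes are longer than a constant (Theorem 1).
3. There are centered priors for which Thompson sampling has exponential regret while another policy has regret $O(n^{3/2}\sqrt T)$ (Theorem 2). To our knowledge, this is the first such separation in linear quadratic control.

As in Chen and Hazan [9], we track the part of the current regressor that is orthogonal to all earlier ones. The new difficulty is that a fresh posterior sample depends on the data, so its controller could cancel the growth of this part. We show that for centered priors it does not.

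## II. Model and problem formulation

We use the model of [1]. The state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^m$ satisfy
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$
where the $w_t$ are independent $\mathcal N(0,I)$ vectors. The per-step cost is $c(x,u)=x^\top Qx+u^\top Ru$, with $Q$ and $R$ positive definite.

**Remark 1.** A noise covariance $\sigma_w^2I$ only multiplies all regret bounds by $\sigma_w^2$.

We write $[X;Y]$ for $X$ stacked above $Y$. Let $d=n+m$, $z_t=[x_t;u_t]$ and $\theta=[A,B]\in\mathbb R^{n\times d}$. This $\theta$ is the transpose of the parameter in [1].

For stabilizable $\theta$, let $S=S(\theta)$ be the positive definite solution of
$$S=Q+A^\top SA-A^\top SB\Lambda^{-1}B^\top SA,\qquad \Lambda=R+B^\top SB.$$
The optimal average cost is $J(\theta)=\operatorname{Tr}S$ and the optimal gain is $G=-\Lambda^{-1}B^\top SA$. We also set $K=[I;G]$ and $H=\theta K=A+BG$.

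When $\theta$ is drawn from a prior $\mu_1$, the Bayesian regret of a policy $\pi$ is
$$\mathcal R(T;\pi)=\mathbb E^\pi\Big[\sum_{t=1}^Tc(x_t,u_t)-TJ(\theta)\Big].$$

For a matrix $X$, $\|X\|$ is the operator norm, $\rho(X)$ is the spectral radius, and $\|X\|_{\rm rms}=\|X\|_F/\sqrt n$.

## III. Thompson sampling based learning algorithms

Let $\bar\mu$ be the law of
$$\theta=\hat\theta+\Gamma\Sigma^{1/2},$$
where $\Gamma\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1/n)$ entries. This is the Gaussian law in [1, Assumption 1], with row covariance $\Sigma/n$. The factor $1/n$ keeps $\|\theta\|$ bounded as $n$ grows. We call the prior *centered* if $\hat\theta=0$.

**Assumption 1.** For a constant $M\ge2$:

1. $n/M\le m\le Mn$, $\|\hat\theta\|\le M$, and the eigenvalues of $\Sigma$, $Q$ and $R$ lie in $[1/M,M]$.
2. The set $\Omega$ of stabilizable $\theta$ with $\|\theta\|\le M$ and $\|S(\theta)\|\le M$ satisfies $\bar\mu(\Omega)\ge1-e^{-n/M}$.

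The prior $\mu_1$ is $\bar\mu$ conditioned on a compact set $\Omega_1\subseteq\Omega$. Let $\mu_t$ be the posterior given the history $h_t=(x_{1:t},u_{1:t-1})$.

### A. Sampling policies

**Definition 1.** A *sampling policy with $N$ samples* draws $N$ independent samples from $\mu_t$ at each time $t$, and applies
$$u_t=G(\phi_t)x_t+\nu_t.$$
Here $\phi_t$ is one of the samples drawn at times $1,\dots,t$. It may be selected by any rule based on the history and the samples. The excitation $(\nu_t)$ is a square-integrable sequence, possibly zero, generated in advance and independently of everything else. We call $\phi_t$ *fresh* if it was drawn at time $t$.

TSDE is a sampling policy with $N=1$ and $\nu_t=0$, for every minimum episode length $T_{\min}\ge0$. The definition also covers resampling at every step, doubling episodes, and using the most optimistic of several samples.

### B. The technical assumption and a trace condition

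The assumption in [1] requires
$$\rho(A_\theta+B_\theta G(\phi))<1\qquad\text{for all }\theta,\phi\in\Omega_1. \tag{1}$$
To describe its failure, define
$$D(\phi)=\Sigma^{1/2}K(\phi),\qquad \lambda^2=\mathbb E_{\phi\sim\bar\mu}\Big[\tfrac1n\operatorname{Tr}\big(K(\phi)^\top\Sigma K(\phi)\big)\,\Big|\,\phi\in\Omega\Big].$$
Thus $\lambda^2$ is the mean of $\|D(\phi)\|_{\rm rms}^2$. It is the mean-square gain of the model error under a sampled controller. Similar gains govern systems whose parameters are redrawn at every step [15].

For a centered prior, $\lambda$ is the typical value of the spectral radius in (1).

**Lemma 1.** Suppose that Assumption 1 holds, the prior is centered, and $\bar\mu(\Omega_1)\ge1/2$. Let $\theta,\phi$ be independent with law $\mu_1$. Then $\rho(A_\theta+B_\theta G(\phi))-\lambda\to0$ in probability as $n\to\infty$, uniformly for fixed $M$.

See Appendix C for proof.

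### C. Regret bounds

**Theorem 1.** For every $M$ and $\eta>0$ there are positive constants $c,n_0,T_0$ with the following property. Suppose that Assumption 1 holds, $n\ge n_0$, $\bar\mu(\Omega_1)\ge e^{-cn}$, and $\lambda\ge1+\eta$. Let $\pi$ be a sampling policy with $N\le e^{cn}$, and suppose that either

- (a) the prior is centered, or
- (b) $\pi$ uses a fresh sample at most once in any $T_0$ consecutive steps.

Then, with probability at least $1-e^{-cn}$,
$$\|z_t\|\ge c\sqrt n\,(\lambda-\eta/2)^t\qquad\text{for all }2\le t\le cn. \tag{2}$$
Moreover, $\mathcal R(T;\pi)\ge e^{cn}$ for every $T\ge n$.

The proof is given in Section IV.

**Corollary 1.** Suppose that Assumption 1 holds, the prior is centered, and $\bar\mu(\Omega_1)\ge1/2$. Suppose that independent draws $\theta,\phi$ from $\mu_1$ satisfy
$$\mathbb P\big(\rho(A_\theta+B_\theta G(\phi))\ge1+\eta\big)\ge\eta.$$
If $n\ge n_0$, then every sampling policy with $N\le e^{cn}$ has regret at least $e^{cn}$ for all $T\ge n$. The constants $c$ and $n_0$ depend only on $M$ and $\eta$.

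*Proof.* By Lemma 1, $\lambda\ge1+\eta/2$ for large $n$. Apply Theorem 1(a). ∎

The next result shows that this cost can be avoidable.

**Theorem 2.** There is a constant $\gamma_0<1$ with the following property. Let $\hat\theta=0$, $\Sigma=\operatorname{diag}(\gamma^2I_n,I_m)$ and $Q=I$. Consider either of two families:

1. $\gamma\in(\gamma_0,1)$, $m=n$ and $R=I$.
2. $\gamma\in(0,1/6]$, $m=\lceil(1+\gamma^2/2)n\rceil$ and $R=rI$, where $r>0$ is sufficiently small in terms of $\gamma$.

For all large $n$, there is a compact set $\Omega_1$ of open-loop stable models, with $\bar\mu(\Omega_1)\ge1-e^{-cn}$, such that:

- every sampling policy with $N\le e^{cn}$ has regret at least $e^{cn}$ for all $T\ge n$;
- for every $T$, some policy has regret at most $Cn^{3/2}\sqrt T$.

The constants $c,C>0$ do not depend on $n$ or $T$. In the second family, $\|A\|\le3\gamma$ throughout $\Omega_1$.

See Appendix F for proof.

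**Remark 2.** In the second family, $\gamma$ can be arbitrarily small. The zero input then has average cost within a factor $1/(1-9\gamma^2)$ of the optimum, while Thompson sampling drives the cost to an exponentially large value.

## IV. Regret analysis

Assumption 1 is in force throughout. The letters $C$ and $\kappa$ denote positive constants that depend only on $M$ and may change between lines. The constants $c,\varepsilon,n_0$ may also depend on the accuracy parameters of the statement at hand. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for $n\ge n_0$.

Fix a sampling policy. Let $\bar{\mathbb P}$ be the law of the process when this policy is run on a system $\theta\sim\bar\mu$. The actual law is $\mathbb P=\bar{\mathbb P}(\,\cdot\mid\theta\in\Omega_1)$.

Let $y_t=\Sigma^{1/2}z_t$. Apply Gram–Schmidt to $y_1,y_2,\dots$ to obtain orthonormal vectors $e_1,e_2,\dots$. When a residual vanishes, choose the next unit vector by a fixed measurable rule. Set
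$$\mathcal Y_t=\operatorname{span}(e_1,\dots,e_t),\qquad a_t=\operatorname{dist}(y_t,\mathcal Y_{t-1}).$$

Let $\mathcal G_t$ be generated by the random seed of the policy, the whole noise sequence, and $\Gamma e_1,\dots,\Gamma e_{t-1}$. The seed includes the excitation. Then $z_t$, $e_t$ and all samples drawn up to time $t$ are $\mathcal G_t$-measurable.

Under $\bar{\mathbb P}$, given $\mathcal G_t$, the restriction of $\Gamma$ to $\mathcal Y_{t-1}^\perp$ has independent $\mathcal N(0,1/n)$ entries in any orthonormal basis. This follows by induction from rotational invariance, as in [9]. In particular,
$$x_{t+1}=a_tg+v,\qquad g=\Gamma e_t, \tag{3}$$
where $v$ is $\mathcal G_t$-measurable and $g\sim\mathcal N(0,I/n)$ is independent of $\mathcal G_t$.

For $\phi\in\Omega$, define
$$\delta_t(\phi)=\operatorname{dist}\big(D(\phi)x_{t+1},\mathcal Y_t^+\big),\qquad \mathcal Y_t^+=\mathcal Y_t+\operator{span}\big(\Sigma^{1/2}[0;\nu_{t+1}]\big).$$
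Then $a_{t+1}\ge\delta_t(\phi_{t+1})$. Theorem 1 follows from three one-step bounds.

**Lemma 2.** For every $\eta>0$ there is $\varepsilon>0$ such that, for each $t\le\varepsilon n$, each of the following holds w.o.p. under $\bar{\mathbb P}$.

1. $a_{t+1}\ge a_t/(2\sqrt M)$.
2. For any given $\mathcal G_t$-measurable $\phi\in\Omega$, $\delta_t(\phi)\ge(\|D(\phi)\|_{\rm rms}-\eta)a_t$.
3. If the prior is centered, then $\theta\in\Omega$ and $\delta_t(\theta)\ge(\lambda-\eta)a_t$.

Part 3 concerns the true parameter. It will apply to a fresh sample because the two have the same law given the history.

### A. Preliminary results

On $\Omega$, the identity $S=Q+G^\top RG+H^\top SH$ gives $\|G\|\le M$ and $H^\top SH\preceq\beta^2S$, where $\beta^2=1-M^{-2}$. Together with the formula for $G$, this yields
$$\|H^j\|\le M\beta^j,\qquad \|Gx\|\le C\|Ax\|,\qquad \|H^jx\|\le C\beta^j\|Ax\|\quad(j\ge1). \tag{4}$$

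Define the following functions of $\theta\in\Omega$:
$$E_j=\Lambda^{-1}B^\top(H^\top)^jS,\qquad D_j=\Sigma^{1/2}[0;E_j]\qquad(j\ge0),$$
$$F_0=\Lambda^{-1}[0,I],\qquad F_j=\Lambda^{-1}B^\top(H^\top)^{j-1}K^\top\qquad(j\ge1).$$
Their norms are at most $C\beta^j$. Since $K^\top[-G^\top;I]=0$,
$$F_0[-G^\top;I]=\Lambda^{-1},\qquad F_j[-G^\top;I]=0\quad(j\ge1). \tag{5}$$

A prime denotes evaluation at a second model $\theta'$. The next lemma is an exact identity related to the Riccati perturbation bounds of [4], [5].

**Lemma 3.** For $\theta,\theta'\in\Omega$ and $\Delta=\theta-\theta'$,
$$G'-G=\sum_{j\ge0}\big(E_j'\,\Delta\,KH^j+F_j'\,\Delta^\top SH^{j+1}\big). \tag{6}$$
In particular, $\|G'-G\|\le C\|\Delta\|$. When (6) is applied to a vector $x$, the terms with $j>L\ge0$ have total norm at most $C\beta^L\|Ax\|$.

See Appendix A for proof.

**Lemma 4.** For every $L$, $C_1$ and $\eta>0$ there is $\varepsilon>0$ with the following property. Let $g\sim\mathcal N(0,I/n)$ have dimension at most $d$. Let $X_0,\dots,X_L$ be fixed matrices of norm at most $C_1$, and let $\mathcal Z$ be a fixed subspace of dimension at most $2\varepsilon n$. Then w.o.p., simultaneously for all $b\in\mathbb R^{L+1}$,
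$$\operatorname{dist}\Big(\sum_jb_jX_jg,\mathcal Z\Big)\ge\Big\|\sum_jb_jX_j\Big\|_{\rm rms}-\eta\|b\|.$$

See Appendix B for proof. Because the bound is simultaneous, $b$ may depend on $g$.

**Lemma 5.** Fix $L$ and $\eta>0$, and let $\theta\sim\bar\mu$. Then w.o.p., $\theta\in\Omega$ and the following hold.

1. $\big|\,\|D\|_{\rm rms}-\lambda\big|\le\eta$.
2. If the prior is centered, then for all $a\ge0$ and $b\in\mathbb R^{L+1}$,
$$\Big\|aD-\sum_{j=0}^Lb_jD_j\Big\|_{\rm rms}\ge(\lambda-\eta)a-\eta\|b\|.$$

See Appendix C for proof.

**Lemma 6.** There are $\kappa,\varepsilon>0$, depending only on $M$, such that for each $t\le\varepsilon n$, w.o.p. under $\bar{\mathbb P}$,
$$\theta\in\Omega\qquad\text{and}\qquad\delta_t(\theta)\ge\kappa\|Ax_{t+1}\|.$$

See Appendix D for proof. This lemma is needed because $\|x_{t+1}\|$ can be exponentially larger than $a_t$.

**Lemma 7.** For $T\ge t$, $\mathcal R(T;\pi)\ge\mathcal R(t;\pi)-M^3n$.

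See Appendix E for proof.

### B. Proof of Lemma 2

*1) Bound for an arbitrary input.* Let $\mathcal X$ be the space of state components of the vectors in $\Sigma^{-1/2}\mathcal Y_t$. By (3),
$$\sqrt M\,a_{t+1}\ge\operatorname{dist}(x_{t+1},\mathcal X)\ge a_t\operatorname{dist}\big(g,\mathcal X+\operatorname{span}(v)\big).$$
Condition on $\mathcal G_t$. By Lemma 4, the last distance is at least $1/2$ w.o.p.

*2) Bound for an earlier sample.* By (3),
$$\delta_t(\phi)\ge a_t\operatorname{dist}\big(D(\phi)g,\ \mathcal Y_t^++\operatorname{span}(D(\phi)v)\big).$$
Condition on $\mathcal G_t$ and apply Lemma 4.

*3) Bound for the true parameter.* Fix $L$ and $\eta_1>0$, to be chosen below, and write $x=x_{t+1}$.

Obtain $\theta'$ from $\theta$ by replacing $g=\Gamma e_t$ with an independent copy $g'$, leaving $\Gamma$ unchanged on $e_t^\perp$. Then $\theta'\sim\bar\mu$, so $\theta,\theta'\in\Omega$ w.o.p. The vector $g$ is independent of $(\mathcal G_t,\theta',g')$. We condition on this triple whenever we use Lemma 4.

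With $q=\Sigma^{1/2}e_t$, we have $\Delta=(g-g')q^\top$. Hence
$$\Delta KH^jx=b_j(g-g'),\qquad b_j=q^\top KH^jx,$$
and every vector in the range of $\Delta^\top$ is a multiple of $q$.

Let $\mathcal Z$ be spanned by $\mathcal Y_t^+$, the vector $D'v$, and the vectors $D_j'g'$ and $\Sigma^{1/2}[0;F_j'q]$ for $j\le L$. This subspace does not depend on $g$, and its dimension is at most $t+2L+4$. Since $Dx=D'x-\Sigma^{1/2}[0;(G'-G)x]$, equation (3) and Lemma 3 give
$$\delta_t(\theta)\ge\operatorname{dist}\Big(\Big(a_tD'-\sum_{j\le L}b_jD_j'\Big)g,\ \mathcal Z\Big)-C\beta^L\|Ax\|. \tag{7}$$

We next bound the coefficients. By (4), $|b_j|\le C\beta^j\|Ax\|$ for $j\ge1$. Also $|b_0-s|\le C\|Ax\|$, where $s=q^\top[x;0]$. From $Ax-A'x=s(g-g')$ and (3),
$$sg+A'v-sg'=Ax-a_tA'g.$$
W.o.p., $\|g\|\le2$ and $g$ is at distance at least $1/2$ from $\operatorname{span}(A'v,g')$. Then $|s|\le2\|Ax\|+4Ma_t$. Therefore
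$$\|(b_0,\dots,b_L)\|\le C(a_t+\|Ax\|),$$
with $C$ independent of $L$.

Apply Lemma 4 to (7), and then Lemma 5(2) to $\theta'$, both with accuracy $\eta_1$. W.o.p.,
$$\delta_t(\theta)\ge\lambda a_t-\omega\,(a_t+\|Ax\|),\qquad \omega=C(\eta_1+\beta^L).$$
By Lemma 6, $\|Ax\|\le\delta_t(\theta)/\kappa$ w.o.p. Thus
$$\delta_t(\theta)\ge\frac{\lambda-\omega}{1+\omega/\kappa}\,a_t.$$
Since $\lambda\le C$, the claim follows by taking $L$ large and $\eta_1$ small. ∎

### C. Proof of Theorem 1

Apply Lemmas 2 and 5 with accuracy $\eta/8$. Each exceptional event has $\bar{\mathbb P}$-probability at most $e^{-c_1n}$, where $c_1$ depends only on $M$ and $\eta$. Its $\mathbb P$-probability is therefore at most $p=e^{-c_1n}/\bar\mu(\Omega_1)$.

Fix $t\le\varepsilon n$ and one sample $\phi$, specified by its drawing time and its index. Consider the inequality
$$\delta_t(\phi)\ge(\lambda-\eta/4)a_t. \tag{8}$$

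Suppose first that $\phi$ was drawn at or before time $t$. Its law under $\mathbb P$ is $\mu_1$. Lemma 5(1) and Lemma 2(2) show that (8) fails with probability at most $2p$.

Suppose next that $\phi$ was drawn at time $t+1$ and the prior is centered. Under $\mathbb P$, the triples $(\phi,h_{t+1},\nu_{t+1})$ and $(\theta,h_{t+1},\nu_{t+1})$ have the same law. This is the posterior sampling identity [16]. Inequality (8) depends only on the first triple, so by Lemma 2(3) it fails with probability at most $p$.

To start the recursion, note that $x_2=B\nu_1+w_1$. The argument for Lemma 2(1), with $w_1/\sqrt n$ in place of $g$, gives $a_2\ge\frac12\sqrt{n/M}$ w.o.p.

We now take a union bound over all times and samples. The total failure probability is at most $Cn^2Np$, which is at most $e^{-cn}$ for $c\le c_1/4$ and large $n$. Outside this event, the bounds hold for all samples at once, so the selection rule is irrelevant.

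In case (a), we obtain $a_{t+1}\ge(\lambda-\eta/4)a_t$ for every $t\le\varepsilon n$. In case (b), this holds whenever $\phi_{t+1}$ is not fresh, and Lemma 2(1) covers the other steps. Hence, in both cases,
$$a_t\ge a_2\,(\lambda-\eta/4)^{t-2}\,(2\lambda\sqrt M)^{-\lceil t/T_0\rceil}.$$
We have $\lambda\le C$ and $\|z_t\|\ge a_t/\sqrt M$, so (2) follows for $T_0$ large enough.

Finally, take $t=\lfloor cn\rfloor$. Since $J(\theta)\le Mn$,
$$\mathcal R(t;\pi)\ge M^{-1}\mathbb E\|z_t\|^2-Mnt\ge\frac{c^2n}{2M}(1+\eta/2)^{2t}-Mn^2.$$
Lemma 7 extends this bound to all $T\ge n$. Decreasing $c$ and increasing $n_0$ gives $\mathcal R(T;\pi)\ge e^{cn}$. ∎

## V. Discussion and Conclusion

For centered priors satisfying Assumption 1, the mutual stability condition of [1] cannot be dropped while keeping regret polynomial in the dimension. Any relaxation must still exclude a fixed margin of instability for typical pairs of models.

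The reason is that Thompson sampling acts with the full gain appropriate to a model that it does not know. During the first $\varepsilon n$ steps, the data constrain only a small fraction of the directions. The unexplored part of the regressor is therefore multiplied by at least about $\lambda$ at each step, and resampling does not reduce this factor. In the examples of Theorem 2, a learner can instead collect data under the zero gain, which keeps the loop stable.

The result has three limitations. First, it concerns the dependence on $n$. It is compatible with $\tilde O(\sqrt T)$ growth for a fixed system, and hence with the experiments reported in [1], [2]. Second, we do not prove that $\lambda<1$ is sufficient for polynomial regret. Third, for a prior with nonzero mean, we need long episodes, and $\lambda$ need not equal the spectral radius in (1). Whether instability of typical pairs forces exponential regret for such priors remains open.

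## Appendix A: Proof of Lemma 3

Let $P=\operatorname{diag}(Q,R)+\theta^\top S\theta$. The Riccati equation and the formula for $G$ are equivalent to $PK=[S;0]$. The bottom block row of $P$ is $\Lambda[-G,I]$.

Put $Y=S-S'$. Using $H=\theta K=\theta'K+\Delta K$, we rewrite $PK=[S;0]$ as
$$P'K+\theta'^\top(S'\Delta K+YH)+\Delta^\top SH=[S;0]. \tag{9}$$
Multiply on the left by $K'^\top$, and use $K'^\top P'=[S',0]$. This gives
$$Y=H'^\top YH+H'^\top S'\Delta K+K'^\top\Delta^\top SH.$$
Both $H$ and $H'$ are stable, so
$$Y=\sum_{j\ge0}(H'^\top)^j\big(H'^\top S'\Delta K+K'^\top\Delta^\top SH\big)H^j.$$
The bottom block row of (9) reads
$$\Lambda'(G'-G)=B'^\top(S'\Delta K+YH)+[0,I]\Delta^\top SH.$$
Substituting the series for $Y$ gives (6). The remaining claims follow from (4) and $\|\Delta\|\le2M$. ∎

## Appendix B: Proof of Lemma 4

Let $\Pi$ be the orthogonal projection onto $\mathcal Z^\perp$. The mean of $g^\top X_i^\top\Pi X_jg$ is $\frac1n\operatorname{Tr}(X_i^\top\Pi X_j)$. It differs from $\frac1n\operatorname{Tr}(X_i^\top X_j)$ by at most $2\varepsilon C_1^2$.

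By the Hanson–Wright inequality [17], each of these quadratic forms is w.o.p. within any fixed distance of its mean. So, for small $\varepsilon$, w.o.p. and for all $i,j$,
$$\big|g^\top X_i^\top\Pi X_jg-\tfrac1n\operatorname{Tr}(X_i^\top X_j)\big|\le\eta^2/(L+1).$$
It follows that $\|\Pi\sum_jb_jX_jg\|^2\ge\|\sum_jb_jX_j\|_{\rm rms}^2-\eta^2\|b\|^2$ for every $b$, which implies the claim. ∎

## Appendix C: Proofs of Lemmas 5 and 1

*Polynomial approximation.* A *word* is a product of factors $\theta$, $\theta^\top$ and deterministic matrices of size at most $d$. Its *degree* is the number of factors $\theta$ minus the number of factors $\theta^\top$.

Say that a matrix function on $\Omega$ has degree $k$ if, for every accuracy, it can be approximated uniformly in operator norm by a sum of words of degree $k$. We require the number of words, their lengths and the norms of their deterministic factors to be bounded uniformly over all models satisfying Assumption 1 with the given $M$.

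Degrees add under products and change sign under transposition. They are preserved by sums of terms of equal degree and by uniform limits. If $X$ is symmetric, has degree zero and has eigenvalues in $[\kappa,C]$, then $X^{-1}=C^{-1}\sum_i(I-X/C)^i$ has degree zero.

By induction, the finite-horizon Riccati matrices $S_k$, started from $S_0=0$, have degree zero. They satisfy $0\preceq S-S_k\preceq(M^3/k)I$. To see this, note that the optimal noiseless $k$-step trajectory from $x$ costs at most $M\|x\|^2$. It therefore visits a state of squared norm at most $M^2\|x\|^2/k$. Switching to the gain $G$ there adds at most $M^3\|x\|^2/k$ to the cost.

Hence $S$, $\Lambda^{-1}$, $G$ and $D$ have degree zero. The matrix $H$ has degree one, and $D_j$ has degree $-(j+1)$.

*Concentration.* Let $W$ be a square word. On the convex set $\{\|\theta\|\le M\}$, the function $\frac1n\operatorname{Tr}W$ is bounded and is $O(n^{-1/2})$-Lipschitz in $\Gamma$ for the Frobenius norm. Extend it to a function with the same bounds, and apply Gaussian concentration [17].

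All moments of $\|\theta\|$ under $\bar\mu$ are bounded in $n$. So neither this extension nor conditioning on $\Omega$ changes the mean by more than $o(1)$. Thus $\frac1n\operatorname{Tr}W$ is w.o.p. within any fixed distance of its mean. Applying this to the words that approximate $D^\top D$ proves part 1 of Lemma 5.

*Orthogonality.* Let $\theta=\Gamma\Sigma^{1/2}$, and let $W$ be a square word of nonzero degree. If $W$ has an odd number of random factors, then $\mathbb E\operatorname{Tr}W=0$.

Otherwise, suppose it has $2k$ random factors. Wick's formula writes $\mathbb E\operatorname{Tr}W$ as a sum over pairings of these factors. A pairing glues the sides of a $2k$-gon into a closed surface with, say, $V$ vertices. It contributes $n^{-k}$ times a product of $V$ traces of bounded deterministic matrices, which is $O(n^{V-k})$.

Since the degree is nonzero, every pairing joins two factors $\Gamma$ or two factors $\Gamma^\top$. The surface is then nonorientable, so its Euler characteristic $V-k+1$ is at most one. Hence $\frac1n\mathbb E\operatorname{Tr}W=O(1/n)$.

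It follows that, for each $j\le L$, $|\frac1n\operatorname{Tr}(D^\top D_j)|$ is w.o.p. smaller than any fixed positive number. Now take the normalized trace inner product of $aD-\sum_jb_jD_j$ with $D/\|D\|_{\rm rms}$. Since $\|D\|_{\rm rms}\ge M^{-1/2}$, the Cauchy–Schwarz inequality gives part 2. ∎

*Proof of Lemma 1.* We use the following case of the main theorem of [18]. Let $X$ be an $n\times n$ matrix with independent centered Gaussian entries whose variances lie in $[\kappa/n,C/n]$, and let $\mathcal V$ be the matrix of variances. Then $\rho(X)-\sqrt{\rho(\mathcal V)}\to0$ in probability, uniformly in $\mathcal V$.

Fix $\phi\in\Omega$ and let $\theta\sim\bar\mu$. Then $A_\theta+B_\theta G(\phi)=\Gamma D(\phi)$. The singular values $s_j$ of $D(\phi)$ lie in $[\kappa,C]$. In the basis of its right singular vectors, $\Gamma D(\phi)$ has independent centered Gaussian entries, with variance $s_j^2/n$ in column $j$.

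The variance matrix has rank one and spectral radius $\|D(\phi)\|_{\rm rms}^2$. The claim follows from Lemma 5(1) and $\mu_1\le2\bar\mu$. ∎

## Appendix D: Proof of Lemma 6

The proof of Lemma 2(3) resamples a column of $\Gamma$. Here we resample a row.

Write $x=x_{t+1}$ and $\mathcal W=\mathcal Y_t+\operatorname{span}(\Sigma^{1/2}[x;0])$. Let $\Pi$ be the orthogonal projection onto $\mathcal W^\perp$. Condition on $\mathcal G_{t+1}$ and on the restriction of $\Gamma$ to $\mathcal W$. Then $Ax$ is known, and the restriction of $\Gamma$ to $\mathcal W^\perp$ retains its Gaussian law.

We may assume that $Ax\ne0$. Put $f=Ax/\|Ax\|$. We can write $\Pi\Gamma^\top f=\Pi\xi$, where $\xi\sim\mathcal N(0,I_d/n)$ is independent of $(I-ff^\top)\Gamma\Pi$.

Obtain $\theta'$ by replacing $\xi$ with an independent copy $\xi'$. Unconditionally $\theta'\sim\bar\mu$, so $\theta,\theta'\in\Omega$ w.o.p. Moreover,
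$$\Delta=f(\xi-\xi')^\top\Pi\Sigma^{1/2}.$$
Every vector in the range of $\Delta$ is a multiple of $f$, and
$$\Delta^\top SH^{j+1}x=b_j\,\Sigma^{1/2}\Pi(\xi-\xi'),\qquad b_j=f^\top SH^{j+1}x.$$
By (4), $|b_j|\le C\beta^j\|Ax\|$. The identity $SH=(S^{-1}+BR^{-1}B^\top)^{-1}A$ gives
$$b_0=\|Ax\|\;f^\top(S^{-1}+BR^{-1}B^\top)^{-1}f\ge\kappa\|Ax\|. \tag{10}$$

Fix $L$. Let $\mathcal Z\subseteq\mathbb R^m$ be spanned by the input components of $\Sigma^{-1/2}\mathcal Y_t^+$, the vector $G'x$, and the vectors $E_j'f$ and $F_j'\Sigma^{1/2}\Pi\xi'$ for $j\le L$. This subspace does not depend on $\xi$, and its dimension is at most $t+2L+4$.

Put $X=\sum_{j\le L}b_jF_j'$. By Lemma 3,
$$\sqrt M\,\delta_t(\theta)\ge\operatorname{dist}(Gx,\mathcal Z)\ge\operatorname{dist}\big(X\Sigma^{1/2}\Pi\xi,\mathcal Z\big)-C\beta^L\|Ax\|.$$
Condition also on $(\theta',\xi')$, and apply Lemma 4 to $\xi$ with accuracy $\eta_1$. We have $\|X\|\le C\|Ax\|$ and $\operatorname{rank}(I-\Pi)\le2\varepsilon n$. Therefore, w.o.p.,
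$$\sqrt M\,\delta_t(\theta)\ge\|X\Sigma^{1/2}\|_{\rm rms}-C\big(\eta_1+\sqrt\varepsilon+\beta^L\big)\|Ax\|.$$

By (5), $X[-G'^\top;I]=b_0\Lambda'^{-1}$. Using $m\ge n/M$ and (10), we get
$$\|X\Sigma^{1/2}\|_{\rm rms}\ge\frac{b_0\,\|\Lambda'^{-1}\|_{\rm rms}}{\sqrt M\,(1+M)}\ge\kappa\|Ax\|.$$
Neither $\kappa$ nor $C$ depends on $L$, $\eta_1$ or $\varepsilon$. Choosing $L$ large, and then $\eta_1$ and $\varepsilon$ small, completes the proof. ∎

## Appendix E: Proof of Lemma 7

Write $\mathcal R(s)=\mathcal R(s;\pi)$, and evaluate $S$, $G$ and $\Lambda$ at the true parameter. Completion of squares gives the standard identity
$$\mathcal R(s)=U_s-\mathbb E[x_{s+1}^\top Sx_{s+1}],\qquad U_s=\sum_{i\le s}\mathbb E\big[(u_i-Gx_i)^\top\Lambda(u_i-Gx_i)\big]. \tag{11}$$
For $s\ge t$ we have $U_s\ge U_t\ge\mathcal R(t)$. Since $Q\succeq M^{-2}S$ and $J(\theta)\le Mn$,
$$\mathcal R(s+1)\ge\mathcal R(s)+M^{-2}\big(U_s-\mathcal R(s)\big)-Mn\ge(1-M^{-2})\mathcal R(s)+M^{-2}\big(\mathcal R(t)-M^3n\big).$$
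The claim follows by induction on $s$. ∎

## Appendix F: Proof of Theorem 2

In this appendix, constants may depend on $\gamma$ and $r$. Let $s_k(X)$ be the $k$-th largest singular value of $X$.

We use a standard fact [17]. For a $p\times q$ matrix with $p\ge q$ and independent $\mathcal N(0,1/n)$ entries, w.o.p. all singular values are within any fixed distance of the interval $[(\sqrt p-\sqrt q)/\sqrt n,\,(\sqrt p+\sqrt q)/\sqrt n]$.

*1) Lower bound for the first family.* By [19], $\limsup_n\|A^j\|\le(j+1)\gamma^j$ almost surely for each fixed $j$. Choose $j$ with $(j+1)\gamma^j<1/4$, and set
$$\Omega_1=\{\|A\|\le3,\ \|B\|\le3,\ \|A^j\|\le1/2\}.$$
The function $\|A^j\|$ is Lipschitz on $\{\|A\|\le3\}$, so Gaussian concentration gives $\bar\mu(\Omega_1)\ge1-e^{-cn}$. On $\Omega_1$, $\|A^i\|$ decays geometrically with uniform constants, and $\|S\|\le\sum_i\|A^i\|^2$. Thus Assumption 1 holds for some $M$, with $\Omega_1\subseteq\Omega$.

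Let $k=\lfloor n/4\rfloor$. Considering the first $n-k$ columns shows that w.o.p. $s_{n-k}(B)\ge0.1$ and $s_{n-k}(A)\ge0.1\gamma$. We have $G=-B^\top SH$, $S\succeq I$ and $A=H-BG$. The singular value inequalities for products and sums therefore give
$$s_k(G)\ge s_{n-k}(B)\,s_{2k}(H),\qquad s_{n-k}(A)\le s_{2k}(H)+3s_k(G).$$
Hence $s_k(G)\ge\gamma/130$. For large $n$,
$$\lambda^2=\gamma^2+\mathbb E\big[\|G\|_{\rm rms}^2\mid\Omega\big]\ge\gamma^2(1+10^{-5}).$$
Theorem 1(a) applies with $\gamma_0=(1+10^{-5})^{-1/2}$. We have not optimized this value.

*2) Lower bound for the second family.* Set $\Omega_1=\{\|A\|\le3\gamma,\ \|B\|\le3\}$. Then $\bar\mu(\Omega_1)\ge1-e^{-cn}$, and $\|S\|\le4/3$ on $\Omega_1$. So Assumption 1 again holds.

We have $G=-B^\top(BB^\top+rS^{-1})^{-1}A$ and $S\succeq I$. W.o.p. $s_n(B)\ge\gamma^2/8$, and then
$$\|G+B^\top(BB^\top)^{-1}A\|\le C_\gamma r,$$
where $C_\gamma$ depends only on $\gamma$.

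By the Marchenko–Pastur law and the bound on $s_n(B)$, $\frac1n\operatorname{Tr}(BB^\top)^{-1}\to2/\gamma^2$ in probability. Since $A$ is independent of $B$, it follows that $\|B^\top(BB^\top)^{-1}A\|_{\rm rms}^2\to2$ in probability. Thus $\lambda^2\ge3/2$ for small $r$ and large $n$, and Theorem 1(a) applies.

*3) A policy with polynomial regret.* The construction is standard. It uses exploration followed by certainty equivalence [4], [5], with an abort rule as in [20]. We give the argument to track the dimension. It uses only that $\|A^i\|$ decays geometrically, uniformly on $\Omega_1$. Fix $\theta\in\Omega_1$.

*Exploration.* Let $\tau=\lceil C_0\sqrt{nT}\rceil$, where $C_0\ge1$ is a large constant. For $t\le\tau$, apply independent $\mathcal N(0,I)$ inputs. These steps contribute at most $Cn\tau$ to $U_T$ in (11). This proves the claim if $T\le\tau$, so assume $T>\tau$. Then $T\ge n$ and $\tau\ge C_0n$.

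*Estimation.* Let $V=\sum_{t\le\tau}z_tz_t^\top$ and $W=\sum_{t\le\tau}w_tz_t^\top$. For a unit vector $p$, the sequence $(p^\top z_t)_{t\le\tau}$ is centered Gaussian. Its covariance has norm at most $C$, and all diagonal entries except the first are at least one. The Hanson–Wright inequality and a net argument give $\tau I/4\preceq V\preceq C\tau I$, except with probability $e^{Cn-c\tau}$.

For unit vectors $p,q$ and real $\ell$, the variable $\exp(\ell q^\top Wp-\ell^2p^\top Vp/2)$ has mean one. A second net argument gives
$$\mathbb P(\|W\|>s\tau,\ V\preceq C\tau I)\le e^{Cn-cs^2\tau}.$$

The least squares estimate has error $WV^{-1}$. Let $\tilde\theta$ be a point of $\Omega_1$ nearest to this estimate in operator norm, and let $\tilde G=G(\tilde\theta)$. By Lemma 3,
$$\mathbb P(\|\tilde G-G\|>s)\le2e^{Cn-cs^2\tau},\qquad 0<s\le1.$$
Since the gains are bounded, $\mathbb E\|\tilde G-G\|^2\le Cn/\tau$.

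Let $\mathcal E$ be the event that $A+B\tilde G$ contracts the norm $\|S^{1/2}x\|$ by the factor $(1+\beta)/2$. For large $C_0$, $\mathbb P(\mathcal E^c)\le2e^{-c\tau}$.

*Commitment.* For $t>\tau$, apply $u_t=\tilde Gx_t$ until $\|x_t\|$ first exceeds $b=nT$. From then on, apply $u_t=0$. This rule and open-loop stability ensure that $\mathbb E\|z_t\|^4\le Cb^4$ for all $t\le T$.

Let $x_t^\circ$ be the trajectory without the abort rule. Then $\mathbb E[\|x_t^\circ\|^{14};\mathcal E]\le Cn^7$. By Markov's inequality, the probability that $\mathcal E$ fails or an abort occurs is at most
$$2e^{-c\sqrt b}+CTn^7b^{-14}\le Cb^{-6}.$$
By the Cauchy–Schwarz inequality, this event contributes at most $CTb^2b^{-3}\le C$ to $U_T$.

The remaining contribution is at most
$$C\sum_{t=\tau+1}^T\mathbb E\big[\|\tilde G-G\|^2\|x_t^\circ\|^2;\mathcal E\big]\le Cn+CnT\,\mathbb E\|\tilde G-G\|^2,$$
where we conditioned on $h_{\tau+1}$. Therefore
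$$\mathcal R(T)\le U_T\le C(n\tau+n^2T/\tau)\le Cn^{3/2}\sqrt T.\qquad∎$$
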